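# Rank-independent residual bounds for the randomized solvers of the AZ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first step of the AZ algorithm is a least squares problem whose matrix lies within $\varepsilon$ of rank $r$ in the Frobenius norm. Coppé, Huybrechs, Matthysen and Webb showed that randomized truncated SVD and pivoted QR solvers with $r+p$ Gaussian test vectors achieve $\|b-Ax\|\le\inf_v\{\|b-Av\|+\gamma\|v\|\}$, with $\gamma=O(\varepsilon\sqrt r)$ and $\gamma=O(\varepsilon r)$ respectively for fixed $p$. We prove that the same solvers achieve $\gamma=O(\varepsilon/\sqrt p)$ and $\gamma=O(\varepsilon)$, with failure probability exponentially small in $p$. The matrix may be real or complex, and $b$ is any vector chosen independently of the test vectors. For real data, $r\ge1$ and $p\ge2$, we determine the best mean-square constant attainable from $r+p$ adaptive products with $A$ and none with $A^*$. The SVD solver attains it when its truncation threshold is zero. We also give a stopping rule whose guarantee needs no assumption on the rank.

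**AMS subject classifications.** 65F20, 68W20, 60B20

## 1. Introduction

Approximating a function in a frame leads to a rectangular system $Ax=b$ that is usually very ill-conditioned. A regularized solver still finds a small residual, provided that some vector of moderate norm has one [1]. Guarantees of this kind take the form
$$
\|b-Ax\|\le\inf_{v\in\mathbb C^N}\big\{\|b-Av\|+\gamma\|v\|\big\}. \tag{1.1}
$$
For example, an SVD truncated at $\varepsilon$ satisfies (1.1) with $\gamma=\varepsilon$, at cubic cost.

The AZ algorithm of Coppé, Huybrechs, Matthysen and Webb [3] lowers this cost by passing to a system of small numerical rank $r$. It has since been applied to enriched spaces [9] and radial basis functions [15]. The reduced system is solved in the span of $r+p$ Gaussian vectors. The main theorems of [3, §3] establish (1.1) with
$$
\mathbb E\gamma\le\varepsilon\Big(1+2\sqrt{\tfrac r{p-1}}\Big)
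\qquad\text{and}\qquad
\mathbb E\gamma\le\varepsilon\Big(1+(1+\sqrt{r+p})\sqrt{\tfrac r{p-1}}\Big) \tag{1.2}
$$
for a truncated SVD and a truncated pivoted QR solver respectively. Its authors expect growth like $\sqrt r$ in practice for the second solver as well.

We show that neither solver loses any factor that depends on $r$. The algorithms and the hypothesis on $A$ are unchanged.

The closest earlier work concerns the error of projecting $A$ onto the range of a Gaussian sketch. Halko, Martinsson and Tropp [8] gave the standard bounds, Witten and Candès [14] identified the worst case in the spectral norm, and Epperly and Webber [6] recently found the exact worst case in the Frobenius norm. These errors grow with $r$ at fixed $p$, so they cannot yield our bounds. The error on a single vector has been studied in compressed least squares [12], and through formulas for the expected projection when the stable rank exceeds the sketch size [5]. For real $A$, no truncation and a vector in the leading singular subspace, a rank-independent mean-square bound can be read off from the proof of [8, Thm. 10.5]. We use that calculation and do not claim it.

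The new points here are the treatment of truncation, pivoting and stopping, all of which depend on the sketch, and the exact optimal constant. Our main tool is a leave-one-out argument of the kind familiar from random matrix theory. The lower bound uses the two-level matrices of [14, 6] and a conditioning argument that is standard in query complexity (see, e.g., [2]). It complements the results of [4, 7], which show that general systems are hard to solve without the adjoint.

We recall the solvers in §2 and prove the residual bounds in §3. Optimality is the subject of §4, and §5 deals with the norm of the solution. Open points are collected in §6. All statements assume exact arithmetic.

## 2. The AZ algorithm and its randomized solvers

Let $A,Z\in\mathbb C^{M\times N}$. The AZ algorithm computes an approximate solution of $(I-AZ^*)Ax_1=(I-AZ^*)b$ and returns $x=x_1+Z^*(b-Ax_1)$. Then $b-Ax=(I-AZ^*)(b-Ax_1)$, so the final residual is that of the first step [3, §2]. If the first step satisfies (1.1) for its own system, it follows that
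$$
\|b-Ax\|\le\inf_v\big\{\|I-AZ^*\|\,\|b-Av\|+\gamma\|v\|\big\}. \tag{2.1}
$$
From now on, $A$ and $b$ denote the data of the first step.

Unmarked norms are 2-norms. For $\varepsilon>0$ we write $\operatorname{rank}_\varepsilon(A)\le r$ if $\sum_{j>r}\sigma_j(A)^2\le\varepsilon^2$. We assume $M\ge N$, which can be arranged by appending zero rows. A *Gaussian* matrix has independent real $\mathcal N(0,1)$ entries. The data $A,b$ are deterministic, and we put
$$
\theta=1\ \text{ if $A$ and $b$ are real},\qquad \theta=2\ \text{ otherwise}.
$$

---

**Algorithm 1.** Randomized truncated solvers [3]

**Input:** $A\in\mathbb C^{M\times N}$, $b\in\mathbb C^M$, sketch size $R$, threshold $\tau\ge0$

**Output:** $x\in\mathbb C^N$

1. Draw a Gaussian $\Omega\in\mathbb R^{N\times R}$ and form $\tilde A=A\Omega$.
2. Compute $y$ in one of two ways.
   - *SVD solver.* Set the singular values of $\tilde A$ below $\tau$ to zero, and apply the pseudoinverse of the result to $b$.
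   - *QR solver* ($\tau>0$). Run column pivoted QR on $\tilde A$ until all remaining columns have residual norm below $\tau$. Minimize $\|b-\tilde Ay\|$ over $y$ supported on the pivot columns.
3. Return $x=\Omega y$.

---

The choice in [3] is $\tau=\varepsilon$. For both solvers, $b-Ax=Pb$ with an orthogonal projector $P$ that depends on $\Omega$. For the SVD solver,
$$
\|P\tilde A\|\le\tau. \tag{2.2}
$$
For the QR solver, if $m$ columns are discarded,
$$
\operatorname{rank}(I-P)=R-m,\qquad \|P\tilde A\|_{\mathrm F}^2\le m\tau^2. \tag{2.3}
$$

We let $\gamma$ be the smallest nonnegative number for which (1.1) holds. It is a random variable with $\gamma\le\|PA\|$, and it takes the place of $\varepsilon(1+\kappa)$ in [3]. Although the infimum in (1.1) runs over all $v$, each tail probability of $\gamma$ is controlled by at most two fixed vectors.

**Lemma 2.1 (Reduction to fixed directions).** *For each $t>0$ there is a set of at most $\theta$ real unit vectors, determined by $A,b,t$, with the following property. If $b-Ax=Pb$ for an orthogonal projector $P$ and $\gamma>\sqrt\theta\,t$, then $\|PAu\|>t$ for some $u$ in the set.*

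*Proof.* Let $v$ minimize $\|b-Av\|+\sqrt\theta\,t\|v\|$. For real data we may take $v$ real. Form the set by normalizing the nonzero vectors among $\operatorname{Re}v$ and $\operatorname{Im}v$. If $\|PAu\|\le t$ for each of them, then
$$
\|Pb\|\le\|b-Av\|+t\big(\|\operatorname{Re}v\|+\|\operatorname{Im}v\|\big)\le\|b-Av\|+\sqrt\theta\,t\|v\|.
$$
By the choice of $v$, this gives $\gamma\le\sqrt\theta\,t$. ∎

## 3. Residual bounds for numerically low-rank systems

Fix a real unit vector $u$ and split the sketch as
$$
\tilde A=Au\,g^T+B,\qquad g=\Omega^Tu,\quad \Omega_\perp=(I-uu^T)\Omega,\quad B=A\Omega_\perp. \tag{3.1}
$$
The vector $g$ is Gaussian and independent of $\Omega_\perp$. We look for a subspace on which $B$ is small, and use it to represent $Au$ by the columns of $\tilde A$. The resulting bound holds for all projectors at once, so it does not matter how $P$ depends on $g$.

**Lemma 3.1 (Leaving out one direction).** *Let $d\ge1$, $\lambda>0$ and $K\in\mathbb C^{R\times d}$ with $K^*K=I$ be functions of $\Omega_\perp$. Put $H=K^*B^*BK+\lambda I$ and*
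$$
Y=\min\big\{\|By\|^2+\lambda\|y\|^2:\ y\in\operatorname{range}K,\ g^Ty=1\big\}.
$$
*Almost surely, every orthogonal projector $P$ satisfies*
$$
\|PAu\|^2\le\big(1+\|P\tilde A\|^2/\lambda\big)Y. \tag{3.2}
$$
*Moreover, for $t>0$,*
$$
\mathbb P\{Y>t\mid\Omega_\perp\}\le\Big(\frac{\mathrm e}{dt}\Big)^{d/2}(\det H)^{1/2},
\qquad
\mathbb E\{Y\mid\Omega_\perp\}\le\frac{\operatorname{tr}H}{d(d-2)}, \tag{3.3}
$$
*where the second bound requires $d\ge3$.*

*Proof.* Almost surely $K^*g\ne0$, so the constraint can be met. If $g^Ty=1$, then $Au=\tilde Ay-By$, whence $\|PAu\|\le\|P\tilde A\|\|y\|+\|By\|$. The Cauchy–Schwarz inequality gives (3.2).

Solving the minimization gives $1/Y=g^TFg$ with $F=KH^{-1}K^*$. Condition on $\Omega_\perp$, and let $h_1,\dots,h_d$ be the eigenvalues of $H$. Since $g$ is real, $g^TFg=g^T(\operatorname{Re}F)g$. Since $\operatorname{Re}F=(F+\bar F)/2$ and $\log\det$ is concave, for $\xi>0$ we have
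$$
\mathbb E\,\mathrm e^{-\xi/Y}=\det(I+2\xi\operatorname{Re}F)^{-1/2}\le\det(I+2\xi F)^{-1/2}=\prod_{j=1}^d(1+2\xi/h_j)^{-1/2}.
$$
Markov's inequality yields $\mathbb P\{Y>t\}\le\mathrm e^{\xi/t}(2\xi)^{-d/2}(\det H)^{1/2}$. The choice $\xi=dt/2$ proves the first bound.

For the second, let $\hat h=\operatorname{tr}H/d$. The function $h\mapsto\log(1+2\xi/h)$ is convex, so
$$
\mathbb EY=\int_0^\infty\mathbb E\,\mathrm e^{-\xi/Y}\,d\xi\le\int_0^\infty(1+2\xi/\hat h)^{-d/2}\,d\xi=\frac{\hat h}{d-2}. \qquad∎
$$

The next lemma supplies the subspace. Complex matrices need some care. The proofs in [3] treat $V_1^*\Omega$ and $V_2^*\Omega$ as independent when $[V_1\ V_2]$ is unitary. For real $\Omega$ this can fail, for instance when $V_2=\bar V_1$. We recover independence by giving up one dimension.

**Lemma 3.2 (A subspace on which the sketch is small).** *Let $\mathcal V\subset\mathbb C^N$ be a fixed subspace of dimension $R-d$, with $d\ge1$. Let $E$ be a fixed matrix that vanishes on $\mathcal V$, with $\|E\|_{\mathrm F}\le\varepsilon$. Then $\{y:\Omega y\perp\mathcal V\}$ has dimension $d$ almost surely. If $K$ is an orthonormal basis of this space and $X=\|E\Omega K\|_{\mathrm F}^2/d$, then*
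$$
\mathbb EX\le(1+1/d)\varepsilon^2,\qquad(\mathbb EX^d)^{1/d}\le2\varepsilon^2,
$$
*and for fixed $\lambda>0$,*
$$
\mathbb E\det\big((E\Omega K)^*E\Omega K+\lambda I\big)\le(2\varepsilon^2+\lambda)^d.
$$
*If $E$ is real and $\mathcal V$ has a real basis, the last bound improves to $(\varepsilon^2+\lambda)^d$.*

*Proof.* Let $V$ be an orthonormal basis of $\mathcal V$. The leading maximal minor of $V^*\Omega$ is a polynomial in the entries of $\Omega$ that equals $1$ at $[V\ 0]$. It is therefore nonzero for almost every real $\Omega$, which gives the dimension.

By the SVD, $\|E\Omega K\|_{\mathrm F}^2=\sum_j\sigma_j(E)^2\|w_j^*\Omega K\|^2$ with unit vectors $w_j\perp\mathcal V$. Fix one such vector $w$ and set $\mathcal V'=\mathcal V\cap\bar w^\perp$. Vectors in $\mathcal V'$ are orthogonal to both $w$ and $\bar w$, so their real and imaginary parts are orthogonal to those of $w$. The space $\{y:\Omega y\perp\mathcal V'\}$ is thus independent of $w^*\Omega$. It contains $\operatorname{range}K$ and almost surely has dimension $d'\le d+1$. For an orthonormal basis $K'$ of it, $\|w^*\Omega K\|\le\|w^*\Omega K'\|$.

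Given $K'$, the variable $\|w^*\Omega K'\|^2$ is distributed as $\|w^*GK'\|^2$ for a fresh Gaussian matrix $G$. This quadratic form in the entries of $G$ has mean $d'$ and lies between $0$ and $\|G\|_{\mathrm F}^2$. Its eigenvalues therefore lie in $[0,1]$ and sum to $d'$. Such a vector of eigenvalues is a convex combination of zero–one vectors with $d'$ ones. By Minkowski's inequality, the $L^d$ norm of the form is at most that of $\chi^2_{d+1}$, which is
$$
\Big(\prod_{j=0}^{d-1}(d+1+2j)\Big)^{1/d}\le2d.
$$
Summing over the $w_j$ proves both bounds on $X$. The determinant is at most $(X+\lambda)^d$ by the arithmetic–geometric mean inequality, so its bound follows too.

In the real case, choose $K$ real and dependent only on $V^T\Omega$, which is independent of $E\Omega$. The columns of $E\Omega K$ are then independent, each with expected squared norm at most $\varepsilon^2$. Hadamard's inequality completes the proof. ∎

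**Proposition 3.3.** *Let $\operatorname{rank}_\varepsilon(A)\le r$ and $R=r+p\le N$ with $p\ge1$. Fix a real unit vector $u$ and numbers $\rho\ge0$, $s\ge1$. For any orthogonal projector $P$, which may depend on $\Omega$,*
$$
\mathbb P\Big\{\|P\tilde A\|\le\rho\ \text{ and }\ \|PAu\|>s\sqrt{\mathrm e/p}\,\big(\sqrt\theta\,\varepsilon+\rho\big)\Big\}\le s^{-p}.
$$

*Proof.* Let $\mathcal V\subset u^\perp$ be spanned by $r$ leading right singular vectors of the restriction of $A$ to $u^\perp$, chosen real if $A$ is real. Let $\Pi_{\mathcal V}$ be the orthogonal projector onto it. Restriction does not increase singular values, so $E=A(I-uu^T-\Pi_{\mathcal V})$ satisfies $\|E\|_{\mathrm F}\le\varepsilon$.

Take $K$ from Lemma 3.2 with $d=p$. It is a function of $\Omega_\perp$, and $BK=E\Omega K$. Hence $\mathbb E(\det H)^{1/2}\le(\theta\varepsilon^2+\lambda)^{p/2}$, and (3.3) gives
$$
\mathbb P\{Y>s^2\mathrm e(\theta\varepsilon^2+\lambda)/p\}\le s^{-p}.
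$$
If $\rho>0$, choose $\lambda=\sqrt\theta\,\varepsilon\rho$. Then $(1+\rho^2/\lambda)(\theta\varepsilon^2+\lambda)=(\sqrt\theta\,\varepsilon+\rho)^2$, and (3.2) proves the claim. The case $\rho=0$ follows on letting $\rho\downarrow0$. ∎

### 3.1. The truncated SVD solver

**Theorem 3.4 (Rank-independent bound for the SVD solver).** *Let $\operatorname{rank}_\varepsilon(A)\le r$, let $b$ be fixed, and run the SVD solver with $R=r+p\le N$, $p\ge1$ and $\tau\ge0$. Then (1.1) holds with*
$$
\mathbb P\Big\{\gamma>\theta s\sqrt{\frac{\mathrm e}p}\,(\varepsilon+\tau)\Big\}\le\theta s^{-p}\qquad(s\ge1).
$$
*If $p\ge2$, then $\mathbb E\gamma\le\theta^{1+1/p}\frac p{p-1}\sqrt{\mathrm e/p}\,(\varepsilon+\tau)$.*

**Remark 3.5.** Take $\tau=\varepsilon$ and $p=20$. At failure probability $4.13\times10^{-9}$, the bound stated in [3] is $\gamma\le(1+8.56\sqrt r)\varepsilon$. At the same probability, Theorem 3.4 with $s=\mathrm e$ gives $\gamma\le2.01\varepsilon$ for real data and $\gamma\le4.01\varepsilon$ for complex data, whatever the rank. For real data it also gives $\mathbb E\gamma\le0.78\varepsilon$.

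**Remark 3.6.** If one sketch is used for $n$ fixed right-hand sides, a union bound costs only a factor $n^{1/p}$. The argument in [3] also covers a right-hand side chosen after $\Omega$, and ours does not. No rank-independent bound is possible in that setting. Indeed, $\sup_b\gamma=\|PA\|$. For $\tau=0$ and the matrices used for Theorem 4.1(a), this approaches $\varepsilon\|G^\dagger\|$ with $G$ an $r\times(r+p)$ Gaussian matrix, as $\sigma\to\infty$ and then $N\to\infty$ (cf. [14]). That quantity is of order $\varepsilon\sqrt r$ for fixed $p$ [13].

*Proof of Theorem 3.4.* By (2.2), Proposition 3.3 applies with $\rho=\tau$. For each fixed real unit $u$, it shows that $\|PAu\|$ exceeds $t=\sqrt\theta\,s\sqrt{\mathrm e/p}\,(\varepsilon+\tau)$ with probability at most $s^{-p}$. Lemma 2.1 gives the tail bound. The expectation follows from $\int_0^\infty\min\{1,\theta s^{-p}\}\,ds=\theta^{1/p}p/(p-1)$. ∎

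The constants improve if we ask for the mean-square form of (1.1),
$$
\big(\mathbb E\|b-Ax\|^2\big)^{1/2}\le\inf_v\big\{\|b-Av\|+c\|v\|\big\}. \tag{3.4}
$$

**Theorem 3.7 (Mean-square bounds).** *Under the assumptions of Theorem 3.4, with $r\ge1$, the SVD solver satisfies (3.4) with the following constants.*

*(a) For real data and $p\ge2$, $\ c=(\varepsilon+\tau)/\sqrt{p-1}$.*

*(b) For real data, $p\ge2$ and $\tau=0$,*
$$
c=c_*:=\varepsilon\sqrt{\frac{N-R}{(N-r)(p-1)}}.
$$

*(c) For complex data and $p\ge5$, $\ c=(\varepsilon+\tau)/\sqrt{p-4}$.*

*Proof.* Since $\|Pb\|\le\|b-Av\|+\|PAv\|$, it suffices to show that $\mathbb E\|PAv\|^2\le c^2$ for each fixed unit vector $v$. For real data only real $v$ are needed.

(a) For $\lambda>0$, define a symmetric matrix $T$ by
$$
v^TTv=\min_y\big\{\|A(v-\Omega y)\|^2+\lambda\|y\|^2\big\}.
$$
From $\|PAv\|\le\|A(v-\Omega y)\|+\tau\|y\|$ we obtain
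$$
\|PAv\|^2\le(1+\tau^2/\lambda)\,v^TTv. \tag{3.5}
$$
By orthogonal invariance we may assume $A^TA=\Sigma^2$, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ in nonincreasing order. Then $T=\lambda\Sigma(\lambda I+\Sigma\Omega\Omega^T\Sigma)^{-1}\Sigma\preceq\Sigma^2$. Changing the signs of rows of $\Omega$ shows that $\mathbb ET$ is diagonal.

We claim that $\mathbb ET_{11}\ge\mathbb ET_{ii}$ for every $i>1$. By continuity we may assume that $\Sigma$ is invertible, so that $T=(\Sigma^{-2}+\Omega\Omega^T/\lambda)^{-1}$. Put $a_j=\sigma_j^{-2}$, let $g_j^T$ be the rows of $\Omega$, and let $G$ consist of rows $1$ and $i$. By the Schur complement formula, the $\{1,i\}$ block of $T$ is
$$
\big(\operatorname{diag}(a_1,a_i)+W\big)^{-1},\qquad W=G\Big(\lambda I+\sum_{j\ne1,i}\sigma_j^2g_jg_j^T\Big)^{-1}G^T.
$$
With $\eta=W_{22}-W_{11}$, this gives
$$
T_{11}-T_{ii}=\frac{a_i-a_1+\eta}{\Delta},\qquad\Delta=a_1a_i+a_1W_{22}+a_iW_{11}+\det W>0.
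$$
Exchanging the two rows of $G$ preserves the distribution. It replaces $\eta$ by $-\eta$ and $\Delta$ by $\Delta'=\Delta+(a_i-a_1)\eta>0$. The two values of $T_{11}-T_{ii}$ add up to
$$
(a_i-a_1)\Big(\frac1\Delta+\frac1{\Delta'}+\frac{\eta^2}{\Delta\Delta'}\Big)\ge0.
$$
This proves the claim, and therefore $\mathbb E\,v^TTv\le\mathbb ET_{11}$.

Let $\Omega_1$ contain the first $r$ rows of $\Omega$ and $\Omega_2$ the rest, and let $\Sigma_2=\operatorname{diag}(\sigma_{r+1},\dots,\sigma_N)$. Then
$$
T_{11}\le\min\big\{\|\Sigma_2\Omega_2y\|^2+\lambda\|y\|^2:\ \Omega_1y=e_1\big\}. \tag{3.6}
$$
As in [8], take $y=\Omega_1^\dagger e_1$. This vector is independent of $\Omega_2$, and $\|y\|^{-2}\sim\chi^2_{p+1}$. Hence $\mathbb ET_{11}\le(\varepsilon^2+\lambda)/(p-1)$. Insert this in (3.5) with $\lambda=\varepsilon\tau$, or let $\lambda\downarrow0$ if $\tau=0$.

(b) Letting $\lambda\downarrow0$ in (3.6), dominated convergence gives
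$$
\mathbb E\|PAv\|^2\le\mathbb E\min\big\{\|\Sigma_2\Omega_2y\|^2:\ \Omega_1y=e_1\big\}.
$$
The right side is a concave, symmetric and homogeneous function of $(\sigma_{r+1}^2,\dots,\sigma_N^2)$. Averaging these arguments cannot decrease it (compare the worst case in [6]). It is thus at most $\varepsilon^2\,\mathbb E\zeta/(N-r)$, where
$$
\zeta=\min\big\{\|\Omega_2y\|^2:\ \Omega_1y=e_1\big\}.
$$
Restrict $y$ to the null space of rows $2,\dots,r$ of $\Omega$. On this space the remaining rows form an $(N-r+1)\times(p+1)$ Gaussian matrix, whose range $\mathcal S$ is uniformly distributed. We have
$$
1+\zeta=\min\{\|z\|^2:z\in\mathcal S,\ z_1=1\}=\|\Pi_{\mathcal S}e_1\|^{-2}.
$$
So $\zeta$ is distributed as a ratio $\chi^2_{N-R}/\chi^2_{p+1}$ of independent variables, and
$$
\mathbb E\zeta=\frac{N-R}{p-1}. \tag{3.7}
$$

(c) After multiplying $v$ by a phase, we may write $v=\alpha u_1+\mathrm i\beta u_2$ with real orthonormal $u_1,u_2$ and real $\alpha,\beta$ such that $\alpha^2+\beta^2=1$. Put
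$$
B_0=A(I-u_1u_1^T-u_2u_2^T)\Omega,\qquad q(y)=\|B_0y\|^2+\lambda\|y\|^2.
$$
Let $y_j$ be the unique minimizer of $q$ subject to $u_k^T\Omega y=\delta_{jk}$ for $k=1,2$. The vector $y=\alpha y_1+\mathrm i\beta y_2$ satisfies $Av=\tilde Ay-B_0y$, so $\|PAv\|^2\le(1+\tau^2/\lambda)q(y)$.

Replacing $\Omega$ by $(I-2u_2u_2^T)\Omega$ fixes $q$ and $y_1$ and negates $y_2$. By the parallelogram law,
$$
\mathbb Eq(y)=\alpha^2\,\mathbb Eq(y_1)+\beta^2\,\mathbb Eq(y_2).
$$

Now take $u=u_1$ in (3.1). Let $\mathcal V$ be spanned by $u_2$ and $r$ leading right singular vectors of the restriction of $A$ to $\{u_1,u_2\}^\perp$. Apply Lemma 3.2 with $E=A(I-u_1u_1^T-\Pi_{\mathcal V})$ and $d=p-1$. The matrix $K$ is a function of $\Omega_\perp$ and satisfies $u_2^T\Omega K=0$ and $BK=B_0K=E\Omega K$. Hence $q(y_1)\le Y$, and (3.3) gives
$$
\mathbb Eq(y_1)\le\frac{\mathbb EX+\lambda}{p-3}\le\frac{p(\varepsilon^2+\lambda)}{(p-1)(p-3)}\le\frac{\varepsilon^2+\lambda}{p-4}.
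$$
The same bound holds for $y_2$. Choose $\lambda$ as in (a). ∎

### 3.2. The truncated pivoted QR solver

Property (2.3) only gives $\|P\tilde A\|\le\sqrt m\,\tau$, and $m$ can be as large as $R$. However, a large $m$ forces $B$ to be small on a subspace of dimension $m-1$. Lemma 3.1 then gains a factor of order $\sqrt m$, which cancels the loss.

**Theorem 3.8 (Rank-independent bound for the QR solver).** *Let $\operatorname{rank}_\varepsilon(A)\le r$, let $b$ be fixed, and run the QR solver with $R=r+p\le N$, $p\ge1$ and $\tau>0$. Put*
$$
\Gamma=\sqrt{\mathrm e}\,\Big(\tau+\frac{\max\{\varepsilon,2\tau\}}{\sqrt p}\Big).
$$
*Then (1.1) holds with*
$$
\mathbb P\{\gamma>\theta s\Gamma\}\le2\theta s^{-p}\qquad(s\ge1).
$$
*If $p\ge2$, then $\mathbb E\gamma\le\theta(2\theta)^{1/p}\frac p{p-1}\Gamma$.*

**Remark 3.9.** For real data with $\tau=\varepsilon$ and $p=20$, this gives $\mathbb E\gamma\le2.61\varepsilon$. At $r=1000$ the corresponding bound in (1.2) is about $240\varepsilon$. The proof uses only (2.3), so it applies to every pivoting rule with the same stopping criterion.

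*Proof of Theorem 3.8.* Fix a real unit vector $u$. If $m\le p$, then $\|P\tilde A\|\le\sqrt p\,\tau$. Proposition 3.3 therefore gives
$$
\mathbb P\{m\le p,\ \|PAu\|>\sqrt\theta\,s\Gamma\}\le s^{-p}. \tag{3.8}
$$

For larger $m$, we replace $m$ by a quantity that does not depend on $g$. Let $d$ be the largest integer in $\{0,\dots,R\}$ such that the $d$ smallest eigenvalues of $B^*B$ sum to at most $(d+1)\tau^2$. By (2.3), the space
$$
\{y:\ (I-P)\tilde Ay=0,\ g^Ty=0\}
$$
has dimension at least $m-1$, and $By=P\tilde Ay$ on it. When $m\ge1$, Ky Fan's minimum principle shows that the $m-1$ smallest eigenvalues of $B^*B$ sum to at most $\|P\tilde A\|_{\mathrm F}^2\le m\tau^2$. Thus in all cases
$$
d\ge m-1,\qquad\|P\tilde A\|^2\le\rho^2:=(d+1)\tau^2.
$$
In particular, $m>p$ implies $d\ge p$.

Condition on a value of $\Omega_\perp$ with $d\ge p$. Let $K$ contain orthonormal eigenvectors for the $d$ smallest eigenvalues of $B^*B$, and set $\lambda=\rho^2/\sqrt d$. Then $(\det H)^{1/d}\le\rho^2/d+\lambda$. By (3.2) and (3.3), with conditional probability at least $1-s^{-d}$,
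$$
\|PAu\|^2\le\Big(1+\frac{\rho^2}\lambda\Big)\frac{s^2\mathrm e}d\Big(\frac{\rho^2}d+\lambda\Big)
=s^2\mathrm e\,\tau^2\Big(1+\frac1d\Big)\Big(1+\frac1{\sqrt d}\Big)^2.
$$
For $0\le z\le1$ we have $(1+z)\sqrt{1+z^2}\le1+2z$. Taking $z=1/\sqrt d\le1/\sqrt p$ shows that the right side is at most $s^2\Gamma^2$. Hence
$$
\mathbb P\{m>p,\ \|PAu\|>s\Gamma\}\le s^{-p}.
$$
Add (3.8) and apply Lemma 2.1 with $t=\sqrt\theta\,s\Gamma$. Integrating the tail gives the expectation. ∎

### 3.3. Systems of unknown rank

The numerical rank is often unknown in applications of the AZ algorithm. Meier and Nakatsukasa [11] estimate it from the singular values of a sketch. Here the number of small singular values certifies the residual directly, and it does so for all sketch sizes simultaneously.

Let $\Omega^{(R)}$ consist of the first $R$ terms of an infinite sequence of independent Gaussian columns. Run the SVD solver on $\tilde A_R=A\Omega^{(R)}$, and write $P_R$ and $\gamma_R$ for the resulting projector and constant. Let $m_R$ be $R$ minus the number of retained singular values.

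**Theorem 3.10 (A bound without a rank assumption).** *For any fixed $A$ and $b$, any $\tau>0$, $s\ge1$ and integer $p\ge1$,*
$$
\mathbb P\Big\{\text{for some }R:\ m_R\ge p+1\ \text{ and }\ \gamma_R>2s\tau\sqrt{\theta\mathrm e/p}\Big\}\le\theta s^{-p}.
$$
*If also $\operatorname{rank}_{\tau/4}(A)\le r\le N$, then $m_{r+2p}\ge p+1$ with probability at least $1-16^{-p}$.*

**Remark 3.11.** One may therefore add columns, singly or in blocks, until at least $p+1$ singular values are discarded. No separate test vectors are needed, and the failure probability does not grow with the number of checks.

*Proof of Theorem 3.10.* Fix a real unit vector $u$ and define $B_R$ as in (3.1). Let $R_0\le N+p$ be the first $R$ for which $B_R^*B_R$ has at least $p$ eigenvalues not exceeding $\tau^2$.

Suppose $m_R\ge p+1$. The spectral subspace of $\tilde A_R^*\tilde A_R$ for eigenvalues below $\tau^2$ meets $\{y:g^Ty=0\}$ in dimension at least $p$. On this intersection $\|B_Ry\|\le\tau\|y\|$. Hence $R\ge R_0$.

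Condition on the components of all columns orthogonal to $u$. This fixes $R_0$ and leaves $g$ Gaussian. Apply Lemma 3.1 to the first $R_0$ columns, with $\lambda=\tau^2$ and with $K$ formed from eigenvectors for the $p$ smallest eigenvalues of $B_{R_0}^*B_{R_0}$. Since $H\preceq2\tau^2I$, we have $Y\le2s^2\mathrm e\tau^2/p$ with probability at least $1-s^{-p}$.

For every $R\ge R_0$ we have $\|P_R\tilde A_{R_0}\|\le\|P_R\tilde A_R\|\le\tau$. On the event above, (3.2) thus gives $\|P_RAu\|^2\le4s^2\mathrm e\tau^2/p$ for all $R\ge R_0$. The vectors in Lemma 2.1 do not depend on $R$, so the first claim follows.

For the second claim, let $R=r+2p$. Use Lemma 3.2 with $\mathcal V$ a leading right singular subspace of $A$ of dimension $r$, $E=A(I-\Pi_{\mathcal V})$, $d=2p$ and $\varepsilon=\tau/4$. If $m_R\le p$, interlacing shows that $\tilde A_RK=E\Omega^{(R)}K$ has at least $p$ singular values of size at least $\tau$. Then $X\ge\tau^2/2$. By Markov's inequality this has probability at most $(4\varepsilon^2/\tau^2)^{2p}=16^{-p}$. ∎

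## 4. Optimality

Algorithm 1 uses $R$ products with $A$ and none with $A^*$. For real data, we call an algorithm a *forward solver* if it is given $b$ and accesses $A$ only through at most $R$ products with real vectors. The vectors may be chosen adaptively and at random, and the output need not lie in their span. We also introduce the Tikhonov functional
$$
J(x)=\|b-Ax\|^2+\varepsilon^2\|x\|^2.
$$

**Theorem 4.1 (Lower bounds for forward solvers).** *Let $r\ge1$, $p\ge2$ and $R=r+p\le N\le M$. The following hold for every forward solver on real $M\times N$ systems.*

*(a) If it satisfies (3.4) whenever $\operatorname{rank}_\varepsilon(A)\le r$, then $c\ge c_*$.*

*(b) If it satisfies (3.4) whenever $\sigma_{r+1}(A)\le\varepsilon$, then $c\ge\varepsilon\sqrt{(N-R)/(p-1)}$.*

*(c) If $\mathbb EJ(x)\le C\min J$ whenever $A$ has rank $r$, then $C\ge(N-R)/(p-1)$.*

**Remark 4.2.** Part (a) and Theorem 3.7(b) show that $c_*$ is exactly the optimal constant. With $\tau=\varepsilon$ and $R<N$, the SVD solver is within a factor $2\sqrt{(N-r)/(N-R)}$ of it. Part (b) shows that replacing the Frobenius norm by the 2-norm in the rank hypothesis, a possibility discussed in [3, §3], necessarily brings in the dimension $N$.

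*Proof of Theorem 4.1.* Let $Q$ be a Haar distributed orthogonal matrix and let $\sigma,\delta>0$. Set
$$
D=\operatorname{diag}(\sigma I_r,\delta I_{N-r}),\qquad A=DQ,\qquad b=\sigma e_1,
$$
with zero rows appended if $M>N$. The unit vector $v=Q^Te_1$ solves $Av=b$.

Condition on the internal randomness of the solver. We may assume that its output is real and that it makes exactly $R$ orthonormal queries $q_1,\dots,q_R$. We reveal $Qq_j$ in answer to $q_j$, which determines $Aq_j$.

By induction and invariance of Haar measure, conditionally on the first $j$ answers, $Q$ is a uniformly random isometry from $\{q_1,\dots,q_j\}^\perp$ to $\{Qq_1,\dots,Qq_j\}^\perp$. This has two consequences. The span of the $R$ answers is distributed as the range of a Gaussian $\Omega$. Also, the conditional mean of $Qx$ given the answers lies in that span. Jensen's inequality now gives
$$
\mathbb E\|D(e_1-Qx)\|^2\ge\mathbb E\min_y\big\{\sigma^2\|e_1-\Omega_1y\|^2+\delta^2\|\Omega_2y\|^2\big\}.
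$$
The minimum is at most $\delta^2\zeta$, and $\Omega$ has full column rank, so the minimizers stay bounded as $\sigma\to\infty$. Their limit points satisfy $\Omega_1y=e_1$. Hence the minimum increases to $\delta^2\zeta$. By monotone convergence and (3.7),
$$
\liminf_{\sigma\to\infty}\mathbb E\|D(e_1-Qx)\|^2\ge\delta^2\,\frac{N-R}{p-1}. \tag{4.1}
$$

Here $D(e_1-Qx)=b-Ax$, and (3.4) bounds its mean square by $c^2$. Taking $\delta=\varepsilon/\sqrt{N-r}$ proves (a), and taking $\delta=\varepsilon$ proves (b).

For (c), run the solver on $A=\operatorname{diag}(\sigma I_r,0)Q$ instead. The vectors $Qq_j$ still determine its products, so (4.1) remains valid. With $\delta=\varepsilon$ we have $J(x)\ge\|D(e_1-Qx)\|^2$, whereas $\min J\le J(v)=\varepsilon^2$. ∎

The terms in $\tau$ are also needed. Take $r=1$, $A=\sigma e_1e_1^T$ and $b=\sigma e_1$, and let $g=\Omega^Te_1$. If a solver returns $x=0$, then $\gamma=\sigma$.

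- The SVD solver returns zero when $\sigma\|g\|<\tau$. For $\sigma=\tau/\sqrt{2(p+1)}$ this has probability at least $1/2$, by Markov's inequality.
- The QR solver returns zero when $\sigma\|g\|_\infty<\tau$. For $\sigma=\tau/\sqrt{2\log(4p+4)}$ this has probability at least $1/2$, by a union bound.

Thus, among bounds that are uniform in $r$ and $N$, Theorem 3.4 has the correct order in both $\varepsilon$ and $\tau$. Theorem 3.8 has the correct order up to a factor $O(\sqrt{\log(p+1)})$ in its $\tau$ term.

## 5. Stable least squares fits

A stable fit in the sense of [3] has both a small residual and a moderate norm, so it makes $J$ small. By Theorem 4.1(c), no forward solver with $r+p$ products can guarantee $\mathbb EJ(x)\le C\min J$ with $C$ independent of $N$. One block of products with $A^*$ removes this obstruction. We use the search space $\operatorname{range}(A^*\Psi)$ of Lacotte, Pilanci and Pavone [10], and Theorem 3.7 shows that additive oversampling suffices for it.

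**Corollary 5.1 (Stable fitting).** *Let $\operatorname{rank}_\varepsilon(A)\le r$ with $r\ge1$, let $b$ be fixed, and let $\Psi\in\mathbb R^{M\times R}$ be Gaussian with $R=r+p\le N$. Let $x$ minimize $J$ over $\operatorname{range}(A^*\Psi)$. For real data and $p\ge2$,*
$$
\mathbb EJ(x)\le\Big(1+\frac2{p-1}\Big)\min_vJ(v).
$$
*For complex data and $p\ge5$, the same holds with $p-4$ in place of $p-1$.*

*Proof.* Let $x_*$ be the global minimizer of $J$. The normal equations give $x_*=A^*z$ with $z=(b-Ax_*)/\varepsilon^2$. Put $S=(A^*A+\varepsilon^2I)^{1/2}$ and $F=SA^*$. Then
$$
J(x)-J(x_*)=\|S(x-x_*)\|^2=\min_y\|Fz-F\Psi y\|^2.
$$
The singular values of $F$ are $\sigma_j(\sigma_j^2+\varepsilon^2)^{1/2}$, where $\sigma_j=\sigma_j(A)$. Therefore $\operatorname{rank}_{\sqrt2\varepsilon^2}(F)\le r$. Apply Theorem 3.7 with $\tau=0$ to the matrix $F$ and the right-hand side $Fz$. In the real case it bounds the expected excess by
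$$
\frac{2\varepsilon^4\|z\|^2}{p-1}=\frac{2\|b-Ax_*\|^2}{p-1}\le\frac{2J(x_*)}{p-1}.
$$
The complex case follows in the same way from part (c) of that theorem. ∎

Computing this $x$ takes $R$ products with each of $A$ and $A^*$, and $O(MR^2)$ further operations. If it is used as $x_1$ in the AZ algorithm, its norm controls that of the final vector, which is $(I-Z^*A)x_1+Z^*b$ in terms of the original system.

## 6. Concluding remarks

For a right-hand side chosen independently of the sketch, both randomized solvers of [3] match the residual guarantee of a full truncated SVD up to an absolute constant, with high probability and with fixed oversampling. By (2.1), the improved constants carry over to the AZ algorithm at no extra cost.

Some questions remain. We have not determined the exact constant of the SVD solver at $\tau=\varepsilon$, nor closed the $\sqrt{\log p}$ gap for the QR solver. The lower bounds concern real data and do not apply to methods that use $A^*$, such as LSQR. Finally, the independence in (3.1) is special to Gaussian matrices, so structured test matrices would need a different argument.

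## References

1. B. Adcock and D. Huybrechs, *Frames and numerical approximation*, SIAM Rev., 61 (2019), pp. 443–473.
2. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
3. V. Coppé, D. Huybrechs, R. Matthysen and M. Webb, *The AZ algorithm for least squares systems with a known incomplete generalized inverse*, arXiv:1912.03648, 2019.
4. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
5. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, NeurIPS, 2020.
6. E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.
7. D. Halikias, M. E. Hochstenbach and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.
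8. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.
9. A. Herremans and D. Huybrechs, *Efficient function approximation in enriched approximation spaces*, arXiv:2308.05652, 2023.
10. J. Lacotte, M. Pilanci and M. Pavone, *High-dimensional optimization in adaptive random subspaces*, NeurIPS, 2019.
11. M. Meier and Y. Nakatsukasa, *Fast randomized numerical rank estimation for numerically low-rank matrices*, Linear Algebra Appl., 686 (2024), pp. 1–32.
12. M. Slawski, *On principal components regression, random projections, and column subsampling*, Electron. J. Stat., 12 (2018).
13. S. J. Szarek, *Condition numbers of random matrices*, J. Complexity, 7 (1991).
14. R. Witten and E. Candès, *Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds*, Algorithmica, 72 (2015).
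15. Y. Zhou and D. Huybrechs, *Efficient least squares approximation and collocation methods using radial basis functions*, arXiv:2308.14490, 2023.
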